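# Minimum divergence estimators, unbounded likelihood and normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum dual divergence estimators in a model where the MLE does not exist: mixtures of $k\ge2$ normal distributions on $\mathbb R^d$ with unrestricted covariance matrices. The data are i.i.d. from a mixture with exactly $k$ distinct components. The power divergence of index $\gamma$ gives a consistent estimator, in the sense that all minimizers of the criterion approach the true distribution, if and only if $0<\gamma<1/d$. In this range, and for the Jensen–Shannon divergence in every dimension, the estimator is almost surely equal to the efficient root of the likelihood equations for all large sample sizes. No penalty or constraint is needed. The bound $1/d$ comes from the smallest simplices spanned by the sample.

## 1 Introduction

### 1.1 Context and scope

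Minimum dual divergence estimators were introduced by Liese and Vajda (2006) [15] and by Broniatowski and Keziou [6], [7]. A candidate parameter is confronted with every other parameter of the model through their likelihood ratio, and the candidate with the best worst case is retained. Broniatowski (2011) [5] compares these estimators with the maximum likelihood estimator (MLE) in exponential families, where he asserts that they coincide. Al Mohamad [1] reports from simulations that they behave much like the MLE in other models too. This raises a question which does not seem to have been considered: when the likelihood is unbounded, do they break down together with the MLE?

We answer it for normal mixtures with unequal covariance matrices and a known number of components. Here the likelihood equations have an efficient root (see [16]), but the likelihood is unbounded and has spurious local maxima (Day (1969) [9]). The usual remedies constrain the variances, as in Hathaway (1985) [13] and Tanaka and Takemura (2006) [18], or penalize them, as in Chen and Tan (2009) [8]. The consistency theory of [7] rests on uniform convergence of the criterion, which is not available here. The same criterion is now used in adversarial estimation (see [11]), where the asymptotic theory of Shen, Chen and Zhang [17] assumes a compact parameter space. The result closest to our positive one is due to Baraud, Birgé and Sart (2017) [3]. For a different min-max criterion, they recover the MLE with probability tending to one in regular models with a compact parameter space.

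The answer depends on the divergence and on the dimension. For power divergences with $0<\gamma<1/d$, the criterion singles out exactly the efficient root in large samples. For $1/d\le\gamma\le1$, it also has a global minimizer close to a single normal distribution. This happens with probability tending to one if $\gamma>1/d$, and with probability bounded away from zero if $\gamma=1/d$. For the remaining indices the criterion is identically infinite. Thus the Hellinger estimator is consistent on the line and in no higher dimension, and the Kullback–Leibler estimator is never consistent.

The threshold can be understood as follows. The smallest simplex spanned by $n$ observations has volume of order $n^{-d-1}$; see Grimmett and Janson (2003) [12] for the plane. A component of weight $(d+1)/n$ fitted to its vertices has height of order $n^d$. A competitor which ignores these vertices is then charged about $n^{\gamma d-1}$. When this charge is negligible, the true parameter exposes the spurious fit. When it is large, we shall prove that no competitor does.

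### 1.2 Notation

Fix $d\ge1$ and $k\ge2$, and let $N(\mu,\Sigma)$ denote a normal density on $\mathbb R^d$. The set $\Theta$ consists of all $\theta=(\pi_j,\mu_j,\Sigma_j)_{1\le j\le k}$ with $\pi_j>0$, $\sum\pi_j=1$ and $\Sigma_j$ positive definite. The distribution $P_\theta$ has density
$$p_\theta=\sum_j q_j,\qquad q_j:=\pi_jN(\mu_j,\Sigma_j),$$
and we call the $q_j$ its components. The observations $X_1,X_2,\dots$ are i.i.d. with distribution $P:=P_{\theta_T}$ and density $p$. **Throughout, the $k$ pairs $(\mu_j,\Sigma_j)$ of $\theta_T$ are distinct.** We write $P_n$ for the empirical measure and $Qf$ for $\int f\,dQ$.

The function $\varphi$ is of class $C^3$ on $(0,\infty)$, with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. As in [5], put
$$\phi(\theta,\alpha):=P_\alpha\,\varphi(p_\theta/p_\alpha),\qquad \varphi^\#(x):=x\varphi'(x)-\varphi(x),\qquad \mathcal F_\theta:=\{\alpha\in\Theta:\phi(\theta,\alpha)<\infty\},$$
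$$M_n(\theta,\alpha):=P_\theta\,\varphi'(p_\theta/p_\alpha)-P_n\,\varphi^\#(p_\theta/p_\alpha),\qquad D_n(\theta):=\sup_{\alpha\in\mathcal F_\theta}M_n(\theta,\alpha).$$
Let $\widehat\Theta_n$ be the set of minimizers of $D_n$ on $\Theta$. Since $M_n(\theta,\theta)=0$, we have $D_n\ge0$, so every zero of $D_n$ belongs to $\widehat\Theta_n$.

The estimator is *consistent* if, for each $\varepsilon>0$, with inner probability tending to one, $\widehat\Theta_n$ is nonempty and all its elements satisfy $\|p_\theta-p\|_1<\varepsilon$.

"Eventually" means almost surely for all large $n$. The letters $c,C$ denote positive nonrandom constants which may change from line to line.

### 1.3 Examples of divergences

The power divergences are generated by
$$\varphi_\gamma(x)=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)},\qquad\text{for which}\qquad \varphi_\gamma'(x)=\frac{x^{\gamma-1}-1}{\gamma-1},\quad \varphi_\gamma^\#(x)=\frac{x^\gamma-1}{\gamma}.$$
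Limits are taken at $\gamma=0$ (maximum likelihood) and at $\gamma=1$ (Kullback–Leibler). The Hellinger divergence has $\gamma=1/2$.

Our positive result uses the following condition.

**(BD)** $\varphi'$ is bounded above, $\varphi^\#$ is bounded below, and $\varphi''(x)+|\varphi'''(x)|\le C(x^C+x^{-C})$.

Under (BD) we have $\varphi(x)+|\varphi^\#(x)|\le C(1+x)$, so that $\mathcal F_\theta=\Theta$. The condition holds for $\varphi_\gamma$ when $0<\gamma<1$. It also holds for the Jensen–Shannon divergence, for which $\varphi'(x)=\log\frac{2x}{1+x}$ and $\varphi^\#(x)=\log\frac{1+x}2$.

## 2 Roots of the likelihood equations in normal mixtures

A *root* is a critical point of $\theta\mapsto P_n\log p_\theta$ in $\Theta$. With $w_j:=q_j/p_\theta$, the familiar fixed point form of the likelihood equations says that $\theta$ is a root if and only if
$$\int a\,q_j\,dx=P_n(a\,w_j)\quad\text{for all $j$ and all polynomials $a$ of degree at most 2.}\tag{1}$$

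The Fisher information $I$ at $\theta_T$ is positive definite. The classical local theory [16] gives the following. For each small enough ball $U$ centred at $\theta_T$, eventually $U$ contains exactly one root $\tilde\theta_n$. Moreover $\tilde\theta_n\to\theta_T$ almost surely, and $\sqrt n(\tilde\theta_n-\theta_T)$ is asymptotically centred normal with covariance $I^{-1}$. We call $\tilde\theta_n$ the *efficient root*.

We also have
$$\|p_{\theta_n}-p\|_1\to0\quad\Longrightarrow\quad\theta_n\to\theta_T\text{ up to relabelling.}\tag{2}$$
Indeed, pass to a subsequence along which the weights converge. The components with positive limiting weight are tight and uniformly integrable, so along a further subsequence they have nondegenerate normal limits. This represents $p$ as a mixture of at most $k$ normal densities, and finite normal mixtures are identifiable [20].

A family of subsets of $\mathbb R^d$ defined by a fixed first order formula in $+,\times,<,\exp$, with finitely many real parameters, is a Vapnik–Chervonenkis class [19], [14]. For such a class, the Vapnik–Chervonenkis relative deviation inequalities ([4], Theorem 5.1) and the Borel–Cantelli lemma show that eventually, for all its members $E$,
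$$|P_n(E)-P(E)|\le C\sqrt{\frac{\log n}n},\qquad P_n(E)\le2P(E)+C\,\frac{\log n}n.\tag{3}$$
We apply (3) to finitely many classes, all of this kind, such as slabs, ellipsoids and the sets $\{p_\theta>tp_\alpha\}$. Eventually we also have $P_n|x|^2\le C$ and $\max_{i\le n}|X_i|^2\le C\log n$.

The next lemma bounds the height of every root at the observations. Counting observations in small ellipsoids is a device used in [8]. What we need in addition is the exact exponent.

**Lemma 1.** *Let $\varepsilon>0$. Eventually, every root $\theta$ satisfies*
$$\max_{i\le n}\frac{p_\theta(X_i)}{p(X_i)}\le n^{d+\varepsilon}.$$

*Proof.* Let $V_i$ be the least volume of a simplex spanned by $X_i$ and $d$ other observations among the first $n$. Take $0<s<1$. The one-dimensional projections of $P$ have uniformly bounded densities. Hence $\mathbb E\operatorname{dist}(X_1,H)^{-s}\le C$ for every proper affine subspace $H$. Write the volume of a simplex as a product of successive heights, and use $\int p^{1-s}<\infty$. This gives
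$$\mathbb E\big[\big(p(X_1)\operatorname{vol}\operatorname{conv}(X_1,\dots,X_{d+1})\big)^{-s}\big]<\infty .$$
So the event $\min_iV_i\,p(X_i)<n^{-d-1-\varepsilon}$ has probability at most $Cn^{d+1-s(d+1+\varepsilon)}$. For $s$ near 1 this is summable along the powers of 2, and the minimum is nonincreasing in $n$. The same argument applies to $\min_ip(X_i)$. Thus eventually
$$V_i\,p(X_i)\ge cn^{-d-1-\varepsilon},\qquad p(X_i)\ge cn^{-1-\varepsilon}\qquad(i\le n).\tag{4}$$

Let $\theta$ be a root. Some component has $\pi_j\ge1/k$. By (1), $\mu_j$ and $\Sigma_j$ are the mean and covariance of the probability measure $w_jP_n/\pi_j\le kP_n$, so they are bounded. By (3), every slab of a small fixed width has $P_n$-mass at most $1/(2k)$, so the eigenvalues of $\Sigma_j$ are at least $c$. It follows that $p_\theta(x)\ge ce^{-C|x|^2}$. Hence $p_\theta(X_i)\ge n^{-C_0}$ for all $i$, with a constant $C_0$.

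Now let $q=\pi N(\mu,\Sigma)$ be any component of $\theta$. Put $\Delta=(\det\Sigma)^{1/2}$ and $\rho(x)=|\Sigma^{-1/2}(x-\mu)|$. If $\Delta\ge1$, then $q\le1$. Otherwise define
$$R^2:=4\log(n^{C_0+2}/\Delta),\qquad E:=\{\rho\le R\},\qquad \nu:=\frac{q}{\pi p_\theta}\,P_n .$$
Outside $E$ we have $q\le1$, and
$$\int_{E^c}(1+\rho^2)\,d\nu\le Cn^{C_0}\Delta^{-1}e^{-R^2/4}=Cn^{-2}.\tag{5}$$
By (1), the vector $(1,\Sigma^{-1/2}(x-\mu))$ has the identity as its second moment matrix under $\nu$. By (5), the contribution of $E$ to this matrix is nonsingular. So $E$ contains at least $d+1$ observations, and
$$V_i\le\operatorname{vol}E\le CR^d\Delta\qquad\text{whenever }X_i\in E.$$
Together with (4) this gives $\Delta\ge n^{-C}$, and so $R^2\le C\log n$.

Since $\nu(E)\ge1/2$, (3) yields $\pi\le2P_n(E)\le CR^d\Delta+C(\log n)/n$. Therefore, for $X_i\in E$,
$$q(X_i)\le\frac\pi\Delta\le CR^d\Big(1+\frac{\log n}{nV_i}\Big).$$
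In all cases (4) gives $q(X_i)/p(X_i)\le C(\log n)^{1+d/2}n^{d+\varepsilon}$. Sum over the components and recall that $\varepsilon$ is arbitrary. ∎

## 3 Divergences which select the efficient root

**Theorem 2.** *Let $\varphi$ satisfy* (BD).

*(i) Eventually $D_n(\tilde\theta_n)=0$ and every element of $\widehat\Theta_n$ is a root.*

*(ii) Suppose also that $\varphi^\#(x)=O(x^\beta)$ as $x\to\infty$, for some $\beta<1/d$. Then eventually $\widehat\Theta_n$ consists exactly of $\tilde\theta_n$ and its relabellings.*

Part (ii) applies to the Jensen–Shannon divergence in every dimension.

*Proof of (i).* Locally uniformly in $\alpha$, the first two derivatives of $\log p_\alpha(x)$ in $\alpha$ are bounded by $C(1+|x|^2)$ and $C(1+|x|^2)^2$. In particular $|\log(p_\theta/p_\alpha)|\le C|\theta-\alpha|(1+|x|^2)$ locally. Fix $\delta>0$. By (BD), when $\theta$ and $\alpha$ are close enough to a given point, the integrands in $M_n$ and their first two derivatives in $\alpha$ are at most $Ce^{\delta|x|^2}$ in absolute value. We may therefore differentiate under the integral, and we find
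$$\nabla_\alpha M_n(\theta,\alpha)\big|_{\alpha=\theta}=\varphi''(1)\,P_n\nabla\log p_\theta .\tag{6}$$
Thus every zero of $D_n$ is a root. It remains to prove that $M_n(\tilde\theta_n,\alpha)\le0$ for all $\alpha$.

Put $H:=\varphi^\#-\varphi'$, so that $H(1)=0$ and $H'(x)=(x-1)\varphi''(x)$. Let $M$ be defined like $M_n$, with $P$ in place of $P_n$. Then $M(\theta_T,\alpha)=-PH(p/p_\alpha)$, whose Hessian at $\alpha=\theta_T$ is $-\varphi''(1)I$. By the domination above, $\nabla^2_\alpha M$ is continuous near $(\theta_T,\theta_T)$, and $\nabla^2_\alpha M_n$ converges to it there uniformly, almost surely. So for a small ball $U$ around $\theta_T$, eventually $M_n(\tilde\theta_n,\cdot)$ is concave on $U$. By (6) it is nonpositive on $U$, and hence on the relabelled copies of $U$.

By (2) there is $\varepsilon\in(0,1)$ such that $\|p_\alpha-p\|_1\ge5\varepsilon$ for all remaining $\alpha$. Write $\theta=\tilde\theta_n$ and $r=p_\theta/p_\alpha$. Eventually $2P_\theta(1-1/r)_+=\|p_\theta-p_\alpha\|_1\ge4\varepsilon$, whence
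$$P_\theta\big(r\ge(1-\varepsilon)^{-1}\big)\ge\varepsilon .$$
Let $K:=1+\max(\sup\varphi',-\inf\varphi^\#)$. Then $\min(\varphi^\#,K)-\varphi'\ge\min(H,1)$. The function $\min(\varphi^\#,K)$ is nondecreasing, with oscillation at most $2K$. Hence
$$\begin{aligned}M_n(\theta,\alpha)&\le-P_\theta\min(H(r),1)+(P_\theta-P_n)\min(\varphi^\#(r),K)\\&\le-\varepsilon\min\big(H((1-\varepsilon)^{-1}),1\big)+2K\sup_t|(P_\theta-P_n)(r>t)|.\end{aligned}$$
The last term tends to zero uniformly in $\alpha$, by (3) and because $\|p_\theta-p\|_1\to0$. This proves (i).

*Proof of (ii).* Let $\theta\in\widehat\Theta_n$ and $r=p_\theta/p$. By (i),
$$0\ge M_n(\theta,\theta_T)=\phi(\theta,\theta_T)-(P_n-P)\varphi^\#(r),$$
that is,
$$\phi(\theta,\theta_T)\le\int_0^\infty(P_n-P)(r>t)\;t\varphi''(t)\,dt .$$
Choose $\varepsilon>0$ with $\beta(d+\varepsilon)<1$. Since $\theta$ is a root, Lemma 1 shows that the integrand is nonpositive for $t>n^{d+\varepsilon}$. Fix $K>1$. For $t\le K$ use the first bound in (3). For $K<t\le n^{d+\varepsilon}$ use the second, together with $P(r>t)\le1/t$. We obtain
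$$\phi(\theta,\theta_T)\le C_K\sqrt{\frac{\log n}n}+\int_K^\infty\varphi''(t)\,dt+C\,\frac{\log n}n\,\varphi^\#(n^{d+\varepsilon}).$$
The first and third terms tend to zero. The second is small for large $K$, because $\varphi'$ is bounded above.

So $P\varphi(r)\to0$ uniformly on $\widehat\Theta_n$, and therefore $\|p_\theta-p\|_1=2P(1-r)_+\to0$ uniformly on $\widehat\Theta_n$. By (2), eventually each element of $\widehat\Theta_n$ has a relabelling in $U$, where $\tilde\theta_n$ is the only root. ∎

## 4 Divergences which accept a spurious root

Let $p_*$ be the normal density with the same mean and covariance as $P$. By identifiability, $p_*\ne p$.

**Theorem 3.** *Let $\varphi=\varphi_\gamma$ with $1/d\le\gamma\le1$, and let $\varepsilon>0$. Consider the event that $D_n(\theta)=0$ for some $\theta$ with $\|p_\theta-p_*\|_1<\varepsilon$. Its inner probability tends to one if $\gamma>1/d$, and has a positive lower limit if $\gamma=1/d$.*

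We first find $k-1$ very flat simplices in the sample. We then fit one component to each, and finally show that no competitor beats this fit.

Put $m:=k-1$ and number the components from $0$ to $m$. For a fixed $\eta>0$ set
$$v:=\eta\,n^{-d-1},\qquad h:=\frac1{nv}=\frac{n^d}\eta,\qquad\Lambda:=\frac{h^\gamma}n=\eta^{-\gamma}n^{\gamma d-1}.$$
In this section the constants $c,C$ do not depend on $\eta$, although the required size of $n$ may.

### 4.1 Flat simplices

**Lemma 4.** *There are a ball $B$ with $P(B)>3/4$ and a constant $c_0>0$ for which the following event $\Omega_n$ satisfies $\liminf\Pr(\Omega_n)\ge(1+C/\eta)^{-m}$. There exist disjoint sets $G_1,\dots,G_m$, each made of $d+1$ observations in $B$, with convex hulls $S_1,\dots,S_m$, such that*

*(a) $v/2\le\operatorname{vol}S_j\le v$;*

*(b) any $d+1$ points of $\bigcup G_j$ which do not form one of the $G_j$ span a volume at least $c_0$;*

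*(c) $\operatorname{vol}\operatorname{conv}(G_j\cup\{X\})\ge n^{-5/4}$ for each observation $X\notin G_j$.*

*Proof.* Take $m$ distinct hyperplanes. In the $j$-th choose a group of points $z_{j0},\dots,z_{jd}$, one at a time. Each new point avoids the other hyperplanes. It also avoids the affine hull of any set of at most $d$ earlier points, unless that set consists of $d$ points of its own group. (For $d=1$ this gives $z_{j0}=z_{j1}$.) Then any collection of at most $d+1$ of these points, other than a whole group, is affinely independent.

Take small balls $B_{jl}$ around the $z_{jl}$, and a large ball $B$ containing them. For any choice of one point in each $B_{jl}$, property (b) holds, and any $d$ points of one group span a $(d-1)$-dimensional volume between $c$ and $C$.

Call $(x_0,\dots,x_d)\in\prod_lB_{jl}$ *flat* if it spans a volume in $[v/2,v]$. Given $d$ of the points, flatness confines the distance from the last one to their hyperplane to an interval of length comparable to $v$. Its conditional probability is therefore at most $Cv$. Given $x_1,\dots,x_d$ close enough to the centres of their balls, it is at least $cv$. So an i.i.d. tuple is flat with a probability $t\in[cv,Cv]$.

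Take $m(d+1)$ disjoint blocks of $\lfloor n/(m(d+1))\rfloor$ observations, indexed by $(j,l)$. Let $T_j$ count the flat tuples whose $l$-th point comes from block $(j,l)$. Then $c\eta\le\mathbb ET_j\le C\eta$. Two distinct tuples which share a point are both flat with probability at most $Cvt\le Ct^2$, and there are $O(n^{2d+1})$ such pairs. Hence
$$\mathbb ET_j^2\le\mathbb ET_j+(1+C/n)(\mathbb ET_j)^2,\qquad\Pr(T_j\ge1)\ge(1+C/n+C/\eta)^{-1}.$$
The $T_j$ are independent, which gives (a) and (b) with the stated probability.

Finally, consider the pairs formed by a counted flat tuple and another observation $X$ such that $X,x_1,\dots,x_d$ span a volume less than $n^{-5/4}$. Their expected number is at most $C\eta\,n\cdot n^{-5/4}\to0$. This gives (c). ∎

### 4.2 A spurious root

Let $G_0$ be the set of the remaining observations. We obtain a root from a region invariant under the EM map, as Améndola, Drton and Sturmfels [2] do for a particular univariate sample made of close pairs.

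Let $b^j(x)\in\mathbb R^{d+1}$ be the barycentric coordinates of $x$ with respect to $G_j$. The simplex obtained from $S_j$ by replacing its $l$-th vertex by $x$ has volume $|b^j_l(x)|\operatorname{vol}S_j$. These simplices and $S_j$ cover $\operatorname{conv}(G_j\cup\{x\})$. So (a) and (c) give, for large $n$,
$$n^{2/3}\le|b^j(X)|\le n^{d+2}\qquad\text{for every observation }X\notin G_j.\tag{7}$$

**Lemma 5.** *Eventually, whenever $\Omega_n$ occurs, there is a root $\theta$ with the following properties.*

*(i) $\pi_0\ge1-C/n$, and $(\mu_0,\Sigma_0)$ differs by $o(1)$ from the mean and covariance of $P$.*

*(ii) For $j\ge1$, $q_j\le Ch$ everywhere and $q_j\ge ch$ on $S_j$.*

*(iii) For $X\in G_l$ and $j\ne l$, the ratio $q_j(X)/q_l(X)$ is at most $e^{-n}$ if $j\ge1$, and at most $n^{-1/2}$ if $j=0$.*

*Proof.* Let $\mathcal W$ be the compact convex set of arrays which assign a probability vector $(w_j(X))_j$ to each observation, subject to
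$$w_j(X)\le e^{-n}\quad(j\ge1,\ X\notin G_j),\qquad w_0(X)\le n^{-1/2}\quad(X\notin G_0).$$
For $w\in\mathcal W$, let $q_j$ be the multiple of a normal density whose moments of order at most 2 are those of $w_jP_n$. Then (i) holds uniformly on $\mathcal W$, by the law of large numbers.

For $j\ge1$ use the coordinates $(b^j_1,\dots,b^j_d)$. By (7), the moments of order at most 2 of $nw_jP_n$ converge, uniformly on $\mathcal W$, to those of the counting measure on the vertices of the standard simplex. The change of coordinates has Jacobian $1/(d!\operatorname{vol}S_j)$. Hence $q_j\le Ch\exp(-c|b^j|^2)$, and $q_j\ge ch$ on $S_j$. This proves (ii).

By (7) we also get $q_j(X)\le e^{-2n}$ for $X\notin G_j$. Since $n^{-C}\le q_0(X)\le C$ at all observations, (iii) follows.

By (iii), the continuous map $w\mapsto(q_j/\sum_lq_l)_j$ sends $\mathcal W$ into itself. Brouwer's theorem gives a fixed point, and a fixed point satisfies (1). ∎

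### 4.3 The spurious root is a global minimizer

**Proposition 6.** *Let $\varphi=\varphi_\gamma$ with $0<\gamma\le1$. There is a constant $\Lambda_0$, independent of $\eta$, with the following property. Eventually, whenever $\Omega_n$ occurs and $\Lambda\ge\Lambda_0$, the root $\theta$ of Lemma 5 satisfies $D_n(\theta)=0$.*

*Proof.* For $\alpha\in\Theta$ put $u:=\log(p_\theta/p_\alpha)$, and let $g(t):=(e^{\gamma t}-1)/\gamma$. Since $\varphi_\gamma'(x)\le\log x$,
$$M_n(\theta,\alpha)\le\overline M:=P_\theta u-P_ng(u).$$
We suppose that $\overline M>0$ and reach a contradiction. All estimates below are uniform in $\alpha$.

Let $\omega(t):=\min(t^2,1)$. This function is Lipschitz and satisfies $\omega(s+t)\le2\omega(s)+2\omega(t)$. Both $g(t)-t$ and $e^{-t}-1+t$ are at least $c\,\omega(t)$.

For a polynomial $a$ of degree at most 2, let $\|a\|_0$ be the largest modulus of its coefficients, and let $\|a\|_j:=\max_{S_j}|a|$ for $j\ge1$. The zero set of a nonzero polynomial is $P$-null. By compactness of the unit sphere, therefore,
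$$\sup_{a\neq0}P\big(|a|\le t\|a\|_0\big)\to0\qquad(t\to0).\tag{8}$$

**Step 1. The competitor has a broad component.** Let $L:=1+P_ne^{\gamma u}$. At least $n/4$ observations lie in $B$ and satisfy $e^{\gamma u}\le2L$. At these points $p_\alpha\ge cL^{-1/\gamma}$, because $p_\theta\ge q_0\ge c$ on $B$. By (3), some component of $\alpha$, which we call $q_0'$, satisfies
$$P(q_0'\ge cL^{-1/\gamma})\ge\frac1{5k}.$$
Also $P(q_0'>t)\le(\sup p)/t$. So $|\log q_0'|\le C(1+\log L)$ on a set of probability at least $1/(6k)$, and (8) gives $\|\log q_0'\|_0\le C(1+\log L)$.

By convexity and Lemma 5,
$$\int p_\theta\log p_\theta\le\sum_j\int q_j\log(kq_j)\le C,$$
and $P_\theta|x|^2=P_n|x|^2\le C$ by (1). Hence
$$(L-2)/\gamma=P_ng(u)<P_\theta u\le P_\theta\log(p_\theta/q_0')\le C(1+\log L).$$
It follows that
$$P_ne^{\gamma u}\le C,\qquad\|\log q_0'\|_0\le C.\tag{9}$$

**Step 2. Each other component covers one simplex.** By (9) and Lemma 5(ii), $p_\alpha\ge chn^{-1/\gamma}=c\Lambda^{1/\gamma}$ on $G_1\cup\dots\cup G_m$. Put $\tau:=c\Lambda^{1/\gamma}/k$, and take $\Lambda_0$ so large that $\tau>\max(1,1/c_0,\sup_Bq_0')$.

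Each of these $m(d+1)$ points then lies in $\{q'\ge\tau\}$ for one of the $m$ other components $q'$ of $\alpha$. Such a set is convex and has volume at most $1/\tau<c_0$. By (b), it contains at most $d+1$ of the points, and it contains $d+1$ only if they form a $G_j$. So we can label these components so that $\{q_j'\ge\tau\}$ contains $G_j$ and no point of the other groups $G_l$, $l\ge1$. In particular $p_\alpha\le kq_j'$ on $G_j$.

Let $\pi_j'$ be the mass of $q_j'$ and $A_j$ its maximum. For $0<t\le A_j$,
$$\operatorname{vol}\{q_j'\ge t\}=C_d\,\frac{\pi_j'}{A_j}\Big(\log\frac{A_j}t\Big)^{d/2}.\tag{10}$$
For $t=1$ this set contains $S_j$, so $A_j\le n^C$. Thus $1\le q_j'\le n^C$ on $S_j$. The quadratic polynomials $a_j:=\log(q_j/q_j')$ consequently satisfy
$$\|a_0\|_0\le C,\qquad\|a_j\|_j\le C\log n,\qquad|a_j(X)|\le n^C\|a_j\|_j\tag{11}$$
for $0\le j\le m$ and all observations $X$. For $j\geq 1$, the last bound follows from (7) and $|a|\le C|b^j|^2\|a\|_j$.

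We now use the decomposition which underlies the EM algorithm [10]. Let $\bar a:=\sum_jw_ja_j$. Since $\sum_jw_je^{u-a_j}=1$,
$$\kappa:=\bar a-u=\sum_jw_j\big(e^{-(a_j-u)}-1+(a_j-u)\big)\ge0.\tag{12}$$
By (1), $P_\theta\bar a=P_n\bar a$. Therefore
$$\overline M=-P_\theta\kappa+P_n\big(\bar a-g(u)\big)=-P_\theta\kappa+P_n\kappa-P_n\big(g(u)-u\big).\tag{13}$$

**Step 3. These components are high and have small mass.** Lemma 5(iii) and (11) give $\sum_l\sum_{X\in G_l}|\bar a-a_l|(X)\le1$. So by (13),
$$0<1+\sum_{l=0}^m\sum_{X\in G_l}\big(a_l-g(u)\big)(X).\tag{14}$$
Put
$$A:=\min_{j\ge1}A_j>1,\qquad\pi':=\sum_{j\ge1}\pi_j',\qquad Z:=\max_{j\ge1}\max_{X\in G_j}e^{\gamma a_j(X)}.$$
By Lemma 5(ii),
$$Z\ge c\,h^\gamma A^{-\gamma}\ge c\Lambda n/A.\tag{15}$$

On $G_j$, for $j\ge1$, we have $u\ge a_j-\log k$, so $a_j-g(u)\le C-ce^{\gamma a_j}$. The terms of (14) with $l\ge1$ thus sum to at most $C-cZ$.

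For the terms with $l=0$, let $y:=\sum_{j\ge1}q_j'/q_0'$. Then $u\ge a_0-y$, and so
$$a_0-g(u)\le a_0-g(a_0-y)\le y-c\,\omega(a_0-y)\le Cy-c\,\omega(a_0).$$
Also $a_0-g(u)\le a_0+1/\gamma\le C(1+|x|^2)$. Combining the two bounds,
$$a_0-g(u)\le C\zeta-c\,\omega(a_0),\qquad\zeta:=\min(y,1+|x|^2).$$

By (9), $q_0'\ge ce^{-C|x|^2}$. So there is a constant $s\in(0,1/2]$ with $(1+|x|^2)\,p\,(q_0')^{-s}\le C$. Since $\zeta\le(1+|x|^2)y^s$,
$$P\zeta\le C\sum_{j\ge1}\int(q_j')^s=Cs^{-d/2}\sum_{j\ge1}\pi_j'A_j^{s-1}\le C\pi'A^{-1/2}.$$
Apply the second bound in (3) to the sets $\{\zeta>t\}$ and integrate over $0<t<C\log n$. This gives
$$nP_n\zeta\le Cn\pi'A^{-1/2}+C\log^2n.$$

By (8), (3) and $\|a_0\|_0\le C$,
$$\sum_{X\in G_0}\omega(a_0(X))\ge cn\|a_0\|_0^2.\tag{16}$$
Moreover $1-\pi'=\int q_0e^{-a_0}\ge\int q_0(1-a_0)$, so that $\pi'\le C\|a_0\|_0+C/n$. Inserting these estimates in (14) yields
$$Z+n\pi'^2\le C\log^2n+Cn\pi'A^{-1/2}\le C\log^2n+\tfrac12n\pi'^2+Cn/A.$$
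By (15), the last term is at most $Z/2$ if $\Lambda_0$ is large enough. Hence
$$Z+n\pi'^2\le C\log^2n.$$

In particular $\pi'\le n^{-1/2+o(1)}$, and $q_j'\ge chZ^{-1/\gamma}\ge n^{1-o(1)}$ on $G_j$. Let $\delta:=1/(4d)$. By (10), the convex set $\{q_j'\ge e^{-n^\delta}\}$ has volume at most $n^{-11/8+o(1)}<n^{-5/4}$. It contains $G_j$, so by (c) it contains no other observation.

By (9), $q_0'\ge n^{-C}$ at all observations and $q_0'\le C$ on $B$. Together with Lemma 5(iii), this shows that for $X\in G_l$ and $j\ne l$,
$$\epsilon_j(X):=\max\Big(\frac{q_j}{q_l},\frac{q_j'}{q_l'}\Big)(X)\le\begin{cases}e^{-n^\delta/2}&\text{if }j\ge1,\\ n^{-1/2}&\text{if }j=0.\end{cases}\tag{17}$$

**Step 4. Exact comparison.** We need error bounds which vanish quadratically at $\alpha=\theta$. Put
$$\sigma_1^2:=\|a_0\|_0^2+\sum_{l\ge1}\sum_{X\in G_l}a_l(X)^2,\qquad\sigma_2:=\max_{j\ge1}\|a_j-a_0\|_j.$$
Then $\sum_j\|a_j\|_j^2\le C(\sigma_1^2+\sigma_2^2)$.

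At a point $X\in G_l$ write $z_j:=a_j-a_l$. For $j\ne l$, both $w_j$ and $w_je^{-z_j}$ are at most $\epsilon_j$. We have
$$e^{a_l-u}=1+\xi,\qquad\xi:=\sum_{j\ne l}w_j(e^{-z_j}-1).$$
Here $|\xi|\le\sum\epsilon_j\le1/2$ and $|\xi|\le\sum\epsilon_j|z_j|$. It follows that
$$(u-a_l)^2\le4\xi^2\le2\sum_{j\ne l}\epsilon_jz_j^2,\qquad\kappa=\sum_{j\ne l}w_jz_j+\log(1+\xi)\le\sum_{j\ne l}w_j(e^{-z_j}-1+z_j)\le\sum_{j\ne l}\epsilon_jz_j^2.$$
Summing over the sample, and using (11) and (17),
$$\mathcal E:=\sum_l\sum_{X\in G_l}\big(\kappa+(u-a_l)^2\big)(X)\le n^Ce^{-n^\delta/2}(\sigma_1^2+\sigma_2^2)+Cn^{-1/2}\sigma_1^2.\tag{18}$$

We turn to the two negative terms in (13). First, $g(u)-u\ge c\,\omega(a_l)-C(u-a_l)^2$. So (11) and (16) give
$$nP_n\big(g(u)-u\big)\ge\frac{c\,\sigma_1^2}{\log^2n}-C\mathcal E.\tag{19}$$
Second, on $S_j$ both $q_0$ and $q_j$ are at least $c$. There, by (12) and (11),
$$p_\theta\,\kappa\ge c\,\omega(a_0-u)+c\,\omega(a_j-u)\ge c\,\omega(a_j-a_0)\ge\frac{c\,(a_j-a_0)^2}{\log^2n}.$$
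Equivalence of norms on the standard simplex gives $\int_{S_j}a^2\ge c\,v\|a\|_j^2$ for every quadratic polynomial $a$. Hence
$$P_\theta\kappa\ge\frac{c\,v\,\sigma_2^2}{\log^2n}.\tag{20}$$

Inserting (18), (19) and (20) in (13), we get
$$n\overline M\le-\frac{c\,(\sigma_1^2+\eta n^{-d}\sigma_2^2)}{\log^2n}+n^Ce^{-n^\delta/2}(\sigma_1^2+\sigma_2^2)+Cn^{-1/2}\sigma_1^2.$$
For large $n$ the right side is nonpositive, whatever $\sigma_1$ and $\sigma_2$ are. This contradicts $\overline M>0$. ∎

*Proof of Theorem 3.* The root of Lemma 5 satisfies $\|p_\theta-p_*\|_1\to0$. If $\gamma>1/d$, then $\Lambda\to\infty$ for every $\eta$. By Lemma 4 and Proposition 6, the lower limit of the probability in question is at least $(1+C/\eta)^{-m}$, and we let $\eta\to\infty$. If $\gamma=1/d$, then $\Lambda=\eta^{-\gamma}$, and we fix $\eta$ so small that $\Lambda\ge\Lambda_0$. ∎

## 5 Minimum power divergence estimators in normal mixtures

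It remains to treat the indices outside $(0,1]$. For these, $D_n(\theta)=+\infty$ for every $\theta$ and every sample.

For $\gamma=0$ we have $\mathcal F_\theta=\Theta$ and $M_n(\theta,\alpha)=P_n\log(p_\alpha/p_\theta)$, so the claim is the unboundedness of the likelihood. For $\gamma\ne0,1$,
$$M_n(\theta,\alpha)=\frac{J(\alpha)}{\gamma-1}-\frac1\gamma P_n\Big(\frac{p_\theta}{p_\alpha}\Big)^\gamma-\frac1{\gamma(\gamma-1)},\qquad J(\alpha):=\int p_\theta^\gamma\,p_\alpha^{1-\gamma},$$
and $\mathcal F_\theta=\{J<\infty\}$. Note that mixtures with fewer than $k$ components belong to the model, by repetition of a component.

Let $\gamma=-s<0$, and take $p_\alpha=(1-t)q_1/\pi_1+tN(X_1,\sigma^2\mathrm{Id})$. For small $\sigma$,
$$J(\alpha)\le C+Ct^{1+s}\sigma^{-ds},\qquad P_n(p_\alpha/p_\theta)^s\ge ct^s\sigma^{-ds}.$$
Here the constants depend on $\theta$ and on the sample, but not on $t$ or $\sigma$. Fixing $t$ small and letting $\sigma\to0$ gives $M_n\to+\infty$.

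Let $\gamma>1$, and take $p_\alpha=N(0,\sigma^2\mathrm{Id})$. Let $\lambda$ be the largest eigenvalue among the $\Sigma_j$. Then $J(\alpha)$ is finite exactly when $\sigma^2>\lambda(\gamma-1)/\gamma$. As $\sigma^2$ decreases to this value, $J(\alpha)\to\infty$ by Fatou's lemma, while the empirical term stays bounded. Again $M_n\to+\infty$.

Together with Theorems 2 and 3, this gives the complete classification.

**Theorem 7.** *Let $d\ge1$, $k\ge2$ and $\gamma\in\mathbb R$. Let the observations be i.i.d. from a mixture of exactly $k$ distinct nondegenerate normal distributions on $\mathbb R^d$. In the unrestricted $k$-component model, the minimum dual $\varphi_\gamma$-divergence estimator is consistent if and only if*
$$0<\gamma<\frac1d.$$
*In that case, almost surely for all large $n$, it exists, is unique up to relabelling and equals the efficient root of the likelihood equations. In particular it is asymptotically normal with covariance $I^{-1}$.*

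**Remark 8.** For $1/d\le\gamma<1$, the efficient root is still eventually a minimizer, by Theorem 2(i). The estimator fails because the criterion can take exactly the same value, zero, at an inconsistent root. The hypothesis that $k$ is the true order is used in (2) and in the local theory. We make no claim about overfitted mixtures.
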